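# Identification of Joint Distributions of General Potential Outcomes from an Instrument and a Proxy under Completeness and Separation Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami (2021) identified the joint probabilities of two binary potential outcomes from an instrument and a proxy of the potential outcome type with at least four levels. We extend this theorem to any finite number of treatments, to general outcomes including continuous ones, and to a proxy of any latent variable that determines the potential outcomes. We assume overlap, a density for the proxy, completeness of the instrument within each treatment–outcome cell, and a *separation* condition on the observed distribution. Separation is also necessary for identifying the joint law of the potential outcomes and the observed variables in finite, strictly positive models with all types present, when independence of the instrument is not imposed. For a proxy of the type itself, a second theorem uses that independence to exchange the roles of instrument and proxy. For such a proxy and a binary treatment and outcome, we determine all numbers of levels that give identification almost everywhere: the proxy must have at least three levels or the instrument at least four, with both having at least two.

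## Introduction

### Practical Background

When participants in a trial do not follow their assignment, the effect of the treatment received can in general only be bounded (Balke and Pearl 1997). The proportion of participants who benefit or are harmed is harder still. It depends on the joint distribution of the potential outcomes, which even perfect compliance does not identify (Tian and Pearl 2000).

Baseline covariates can supply the missing information. To be useful in practice, a result based on them should allow several treatments and outcomes such as blood pressure or income. It should also allow the covariate to reflect more about a subject than the subject's potential outcomes.

### Problem Description

Let $Z$ be the assignment, $X$ the treatment received, $Y$ the outcome and $W$ a proxy. Call the vector $U=(Y_x)_x$ of potential outcomes the *type*. Theorem 1 of Kawakami (2021) identifies the law of $U$ under three restrictions:

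1. $X$ and $Y$ are binary.
2. $W$ is independent of $(X,Z)$ given $U$.
3. $W$ has at least four levels, and several matrix conditions hold.

That paper suggests handling a continuous outcome by thresholding it. This requires restriction 2 for the thresholded type, which does not follow from restriction 2 for $U$. Restriction 2 also generally fails when $W$ measures a confounder that affects compliance within a type. We ask how far all three restrictions can be removed.

### Theoretical Background

The closest results are those of Kawakami (2021), Shingaki and Kuroki (2021, 2023), and Kawakami, Shingaki, and Kuroki (2023). They treat finitely many types through rank conditions on proxies. Wu and Mao (2025) handle categorical outcomes using several randomized trials that share the law of $Y_1$ given $Y_0$. Other recent work assumes monotonicity or comonotonicity (Hashimoto, Kawakami, and Tian 2026; Kawakami and Tian 2026).

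For continuous outcomes, Carneiro, Hansen, and Heckman (2003) use a factor structure. Shin (2026) uses two proxies of a latent variable given which the two potential outcomes are independent. Shin's theorem builds on Hu and Schennach (2008), as does Deaner (2023). It requires the conditional law of each potential outcome to distinguish all latent states, which fails when the latent state is the type. Our conditions and Shin's are not nested. The proxy methods of Kuroki and Pearl (2014) and Miao, Geng, and Tchetgen Tchetgen (2018) identify the law of each $Y_x$, but not the joint law.

Our argument intersects linear spaces observed in different treatment arms. Kawakami's proof can be read as such an intersection, written in coordinates. Ge and Zou (2015) intersect subspaces to recover the factors of a non-negative matrix. Our contributions are:

- an intersection criterion for general outcomes, several treatments and a general latent variable, with a converse for finite positive models (Theorem 1);
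- a dual criterion for a randomized instrument and a proxy of the type (Theorem 2);
- the resulting numbers of levels for a proxy of the type, with a complete answer in the binary case (Theorem 3).

## Preliminaries

The treatment takes values in $\{0,\dots,K-1\}$ with $K\ge2$. All other variables take values in standard Borel spaces. We observe $(X,Y,Z,W)$, where $Y=Y_X$; this notation includes consistency and the exclusion of $Z$ and $W$ from the outcome equation.

A *model* is a joint law of $(S,X,Z,W)$ together with a measurable map from the latent variable $S$ to $U$. Different models may use different spaces for $S$. A quantity is *identified* in a class of models if all members with the given observed law agree on it.

The *cell* $(x,y)$ is the subpopulation with $X=x$ and $Y=y$. Its types lie in $\mathcal U_{x,y}=\{u:u_x=y\}$. "Almost every $y$" refers to the law of $Y$ given $X=x$.

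A variable $T$ is *complete within cells* if, for each $x$ and almost every $y$,
$$E[h(S)\mid T,\,X=x,\,Y=y]=0\ \Longrightarrow\ h(S)=0\text{ almost surely in that cell}$$
for all integrable $h$. It is *boundedly complete within cells* if this holds for all bounded $h$. For finite $S$ and $T$, both mean that the vectors $\mathrm{pr}(T=\cdot\mid s,x)$ are linearly independent over the states $s$ occurring in a cell.

A family $(I_u)_{u\in A}$ of closed subspaces of a separable Banach space is *independent* if the following holds. For every finite measure $\rho$ on $A$ and every Bochner integrable $u\mapsto v_u$ with $v_u\in I_u$ almost everywhere,
$$\int v_u\,\rho(du)=0\ \Longrightarrow\ v_u=0\quad\rho\text{-almost everywhere}.$$
For finite $A$, this says that the sum of the $I_u$ is direct.

## Main Result

### Identification

Let $\lambda$ be the law of $W$.

**Condition 1.** $W$ is independent of $(X,Z)$ given $S$, and its law given $S=s$ has a density $f_s$ with respect to $\lambda$.

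**Condition 2.** $\mathrm{pr}(X=x\mid S)>0$ almost surely, for each $x$.

**Condition 3.** $Z$ is boundedly complete within cells.

The density in Condition 1 exists whenever the conditional laws of $W$ have densities with respect to one $\sigma$-finite measure. With $S=U$, Condition 1 is the factorization assumed by Kawakami (2021).

For a Borel set $B$, let $p^B_{x,y}\in L^1(\lambda)$ be the density of $\mathrm{pr}(Z\in B,\,W\in\cdot\mid x,y)$. Define
$$V_{x,y}=\overline{\mathrm{span}}\,\{p^B_{x,y}:B\text{ Borel}\},\qquad I_u=\bigcap_x V_{x,u_x}.$$
The observed law is **$W$-separated** if $(I_u)_{u\in\mathcal U_{x,y}}$ is independent for every cell. Here $V_{x,y}$ may first be replaced by $\{0\}$ for a null set of $y$.

**Theorem 1.**

*(a) If the observed law is $W$-separated, then the joint law of $(U,X,Z,W)$ is identified among the models satisfying Conditions 1–3.*

*(b) Suppose a model satisfies Conditions 1–3, all its variables take finitely many values, every type occurs, and $\mathrm{pr}(s,x,z,w)>0$ for all values. If its observed law is not $W$-separated, then another model with the same $S$ satisfies Conditions 1–3, has the same observed law, and has a different law of $(U,X,Z,W)$. If $K=2$ and $S=U$, the second model can be chosen to change some $\mathrm{pr}(Y_x=y)$.*

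Part (a) identifies all causal effects, all probabilities of causation, and the distribution of individual effects. In the binary case it takes the following form.

**Corollary 1.** *Let $X$ and $Y$ be binary, let $Z$ and $W$ be finite, and put $\Pi_{x,y}=(\mathrm{pr}(x,y,z,w))_{w,z}$. Suppose each $\Pi_{x,y}$ has rank 2, and $\Pi_{0,i}$ and $\Pi_{1,j}$ have different column spaces for all $i,j$. Then the law of $(U,X,Z,W)$ is identified among the models with $S=U$ that satisfy Condition 1.*

Condition (i) of Kawakami's theorem implies these hypotheses, as shown in the Appendix. His condition (ii) is therefore unnecessary, and so is the fourth level of $W$.

For three-valued $W$ there is a closed form. Let $n_{x,y}$ be a normal vector to the column space of $\Pi_{x,y}$, and let $p_{x,y}=(\mathrm{pr}(x,y,w))_w$. Let $f_{ij}$ be the cross product $n_{0,i}\times n_{1,j}$, scaled to sum to one. Then
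$$\mathrm{pr}(Y_0=i,Y_1=j)=\frac{n_{1,1-j}^T\,p_{0,i}}{n_{1,1-j}^T\,f_{ij}}+\frac{n_{0,1-i}^T\,p_{1,j}}{n_{0,1-i}^T\,f_{ij}}.\tag{1}$$

Theorem 1 does not use the randomization of $Z$. Using it permits a coarser proxy. Let $S=U$, let $Z$ be independent of $U$ with law $\nu$, and put
$$\delta_{x,u}(z)=\mathrm{pr}(X=x\mid z,u)-\mathrm{pr}(X=x\mid u).$$

**Condition 4.** $W$ is complete within cells.

**Condition 5.** For each $x$ and almost every $u$, $\delta_{x,u}\ne0$ in $L^1(\nu)$.

For a Borel set $C$, let $q^C_{x,y}$ be the $\nu$-density of $\mathrm{pr}(Z\in\cdot,\,W\in C\mid x,y)$ minus the constant $\mathrm{pr}(W\in C\mid x,y)$. In $L^1(\nu)$, define
$$R_{x,y}=\overline{\mathrm{span}}\,\{q^C_{x,y}:C\text{ Borel}\},\qquad J_{x,u}=R_{x,u_x}\cap\overline{\sum_{x'\ne x}R_{x',u_{x'}}}.$$
The observed law is **$Z$-separated** if $(J_{x,u})_{u\in\mathcal U_{x,y}}$ is independent for every cell, with the same convention on null sets.

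**Theorem 2.** *If the observed law is $Z$-separated, then the joint law of $(U,X,Z,W)$ is identified among the models in which $S=U$, $Z$ is independent of $U$, and Conditions 1, 2, 4 and 5 hold.*

We next count levels. Let $Y$, $W$ and $Z$ have $m$, $d$ and $r$ levels, each at least two, and put $N=m^{K-1}$. Let $\mathcal M$ be the class of models with $S=U$ that satisfy Condition 1. Let $\mathcal M_{\rm IV}$ be the subclass in which $Z$ is independent of $U$. "Almost every model" refers to Lebesgue measure on the parameters $\mathrm{pr}(u)$, $\mathrm{pr}(z)$, $\mathrm{pr}(x\mid z,u)$ and $\mathrm{pr}(w\mid u)$ of $\mathcal M_{\rm IV}$.

**Theorem 3.**

*(a) Let $d^*=\lceil (KN-1)/(K-1)\rceil$. If $r\ge N$ and $d\ge d^*$, almost every model is identified in $\mathcal M$. If $d<d^*$, no strictly positive model satisfying Condition 3 is identified in $\mathcal M$.*

*(b) If $d\ge N$ and $r\ge KN$, almost every model is identified in $\mathcal M_{\rm IV}$.*

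*(c) Let $K=m=d=2$. If $r=3$, almost every model shares its observed law with at most one other member of $\mathcal M_{\rm IV}$. On a nonempty open set of models, that second member exists and has a different $\mathrm{pr}(Y_1=1)$. If $r=2$, then for almost every model, the members of $\mathcal M_{\rm IV}$ with the same observed law give a continuum of values of $\mathrm{pr}(Y_1=1)$.*

For a binary treatment and outcome, this covers every case in $\mathcal M_{\rm IV}$:

| | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|
| $d=2$ | a continuum of solutions | at most two; two on an open set | identified |
| $d\ge3$ | identified | identified | identified |

Both separation conditions can hold for continuous outcomes. Below, $\Phi$ is the standard normal distribution function. The noise $\epsilon$ is independent of $(S,X,Z)$, has a Lebesgue density, and has a characteristic function without zeros.

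**Proposition 1.**

*(a) Let $S\in\mathbb R^n$, $Y_x=h_x(\ell_x^TS)$ and $W=\psi(S+\epsilon)$, where $\ell_x\in\mathbb R^n$ and $h_x,\psi$ are measurable injections. For every law of $(S,X,Z)$, Condition 1 holds and the observed law is $W$-separated. Conditions 2 and 3 also hold if $Z$ is independent of $S$, has a positive density, and one of the following holds:*

- *$Z\in\mathbb R^n$ and $\mathrm{pr}(X=x\mid Z,S)=K^{-1}e^{-\|Z-S\|^2}$ for $x\ne0$;*
- *$K=n=2$, $S=U$, $Z\in\mathbb R$ and $\mathrm{pr}(X=1\mid Z,U)=\Phi(Z+Y_1-Y_0)$.*

*(b) Let $K=2$, let $S=U$ have any law on $[0,1]^2$, and let $W=Y_0+Y_1+\epsilon$. Let $Z\in\mathbb R^2$ be independent of $U$ with a positive density, and let $\mathrm{pr}(X=1\mid Z,U)=\Phi(Z_1-Y_0)\Phi(Z_2+Y_1)$. Then all hypotheses of Theorem 2 hold.*

The analyst need not know any of these forms, because Theorems 1 and 2 give uniqueness in the whole nonparametric class.

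### Some Remarks

First, suppose $S$ is finite, Conditions 1–3 hold, and the $f_s$ are linearly independent. Then $I_u$ is spanned by the $f_s$ of type $u$, so the law is $W$-separated. The number of latent states need not be known, and $W$ may be associated with $X$ and $Z$ within a type.

Second, Theorem 1(a) does not require every type to occur. Monotone responses and singular joint laws are allowed, but neither is assumed. The instrument may also be confounded, so the theorem applies to observational studies.

Third, separation is a property of the observed law, whereas Condition 3 is in general an assumption. When $S=U$ and all variables are finite, Conditions 2 and 3 follow if every matrix $(\mathrm{pr}(x,y,z,w))_{w,z}$ has rank $N$.

Finally, for binary $Z$ we may take $n_{x,y}$ to be the cross product of the two columns of $\Pi_{x,y}$. Formula (1) is then rational in the observed probabilities, and its plug-in estimator is asymptotically normal by the delta method.

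## Discussion

Identification from an instrument and a proxy depends on how the spaces observed in different treatment arms intersect. Stated in this way, it extends to several treatments and general outcomes under the completeness and separation conditions above.

Several limits remain. The necessity of separation is proved only for finite positive models, without independence of the instrument. In infinite dimensions we do not claim that completeness of $W$ implies separation. Theorem 2 requires $S=U$. Outside the binary case we do not claim that the instrument sizes in Theorem 3 are minimal. Estimation for continuous outcomes is not treated.

## Appendix: Proofs

### Proof of Theorem 1

**Lemma 1.** *Let $\varphi(S)$ be a bounded random element of a separable Banach space. Suppose that $E[h(S)\mid T]=0$ implies $h(S)=0$ almost surely for bounded $h$. Then $\varphi(S)$ lies almost surely in the closed span $V$ of the vectors $E[\varphi(S)1\{T\in B\}]$.*

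*Proof.* By separability and the Hahn–Banach theorem, $V$ is the common kernel of countably many continuous linear functionals $L_k$. For each $k$, we have $E[L_k(\varphi(S))1\{T\in B\}]=0$ for all $B$. Hence $L_k(\varphi(S))=0$ almost surely. ∎

Each closed span below is unchanged if its indexing sets are restricted to a countable generating algebra. Distances to these spans are thus infima of countably many measurable functions, so the membership events we use are measurable.

**Part (a).** Since $Y$ is a function of $(X,S)$, Condition 1 gives
$$p^B_{x,y}=E[f_S\,1\{Z\in B\}\mid x,y].$$
Apply Lemma 1 in each cell, using $\|f_S\|=1$ and Condition 3. This gives $f_S\in V_{x,Y_x}$ almost surely given $X=x$. By Condition 2, the law of $S$ and its law given $X=x$ have the same null sets. The membership therefore holds almost surely for every $x$, that is,
$$f_S\in I_U\quad\text{almost surely}.\tag{2}$$

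Let $\rho$ be the law of $U$ in the cell $(x,y)$, and put $v^B_u=E[f_S1\{Z\in B\}\mid U=u,X=x]$. Because $I_u$ is a closed subspace, (2) gives $v^B_u\in I_u$ for $\rho$-almost every $u$, for almost every $y$. Moreover,
$$\mathrm{pr}(U\in du,\,Z\in B,\,W\in dw\mid x,y)=v^B_u(w)\,\rho(du)\,\lambda(dw),\tag{3}$$
and so $p^B_{x,y}=\int v^B_u\,\rho(du)$.

Take a second model with the same observed law, and mark its quantities with primes. It has the same spaces $I_u$. With $\tau=\rho+\rho'$, the function
$$u\mapsto v^B_u\,\frac{d\rho}{d\tau}(u)-v'^B_u\,\frac{d\rho'}{d\tau}(u)$$
lies in $I_u$ for $\tau$-almost every $u$ and has $\tau$-integral zero. By separation it vanishes almost everywhere.

For almost every $y$, this holds simultaneously for all $B$ in a countable generating algebra. By (3), the two models give the same law of $(U,Z,W)$ in almost every cell. The law of $(X,Y)$ is observed, so (a) follows.

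**Part (b).** Regard $f_s$ as a probability vector, and put $a_{x,s}(z)=\mathrm{pr}(s,x,z)$. The observed probabilities of a cell are $\sum_s f_s(w)a_{x,s}(z)$, summed over the states in that cell. Let $G_u$ be the span of the $f_s$ of type $u$. By (2), $G_u\subseteq I_u$.

Positivity and Condition 3 survive small perturbations. It therefore suffices to perturb $(f,a)$ while preserving the observed sums and keeping each $f_s$ normalized.

*Case 1: $I_u\ne G_u$ for some $u$.* Choose a state $s$ of type $u$ and a vector $v\in I_u\setminus G_u$. After subtracting a multiple of $f_s$, we may assume that the entries of $v$ sum to zero. For each $x$, write $v=\sum_t c_{x,t}f_t$ over the states $t$ in the cell $(x,u_x)$. Define
$$f'_s=f_s+\varepsilon v,\qquad a'_{x,s}=\frac{a_{x,s}}{1+\varepsilon c_{x,s}},\qquad a'_{x,t}=a_{x,t}-\varepsilon c_{x,t}\,a'_{x,s}$$
for the other states $t$ in that cell, and leave everything else unchanged. Substitution shows that the observed sums are preserved.

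The vector $\mathrm{pr}'(U=u,x,z,W=\cdot)$ equals $\varepsilon a'_{x,s}(z)v$ plus an element of $G_u$. It lies outside $G_u$, so it differs from the original vector.

If $K=2$ and $S=U$, then $c_{0,t}\ne0$ for some $t\ne u$, because $v\notin G_u$. Among the types with second coordinate $t_1$, only $t$ has its mass changed in arm 0. Thus $\mathrm{pr}(Y_1=t_1,X=0)$ changes. Since $\mathrm{pr}(Y_1=t_1,X=1)$ is observed, $\mathrm{pr}(Y_1=t_1)$ changes.

*Case 2: $I_u=G_u$ for all $u$.* Some cell $(x,y)$ has vectors $v_u=\sum_{s\text{ of type }u}c_sf_s$, not all zero, with $\sum_uv_u=0$. Replace $a_{x,s}(z)$ by $a_{x,s}(z)+\varepsilon c_s$ in that cell. The observed sums are preserved, while $\mathrm{pr}(U=u,x,z,W=\cdot)$ changes by $\varepsilon v_u$. If $K=2$ and $S=U$, any $c_u\ne0$ changes $\mathrm{pr}(Y_{1-x}=u_{1-x})$. ∎

### Proof of Corollary 1 and Formula (1)

In any model of the class, $\Pi_{x,y}$ is the sum of two matrices $f_ua_{x,u}^T$. Rank 2 forces the two $f_u$ to be linearly independent, and likewise the two $a_{x,u}$. Conditions 2 and 3 follow.

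Each $I_u$ is the intersection of two different planes containing $f_u$, so it is the line through $f_u$. Hence the law is $W$-separated, and Theorem 1(a) applies.

For (1), $f_{ij}$ is orthogonal to $n_{0,i}$ and $n_{1,j}$, which gives the cross product. Next,
$$p_{0,i}=\mathrm{pr}(U=(i,j),X=0)\,f_{ij}+\mathrm{pr}(U=(i,1-j),X=0)\,f_{i,1-j}.$$
The vector $n_{1,1-j}$ annihilates $f_{i,1-j}$. It does not annihilate $f_{ij}$, since otherwise $V_{0,i}=V_{1,1-j}$. This gives the first term of (1), and the second is symmetric.

Finally, Kawakami's matrices $Q_{1,x}$ and $P_{1,x}-Q_{1,x}$ are obtained from the two cell matrices of arm $x$ by linear maps on rows and columns. Their invertibility gives rank 2. Invertibility of his $A_x$ makes the four $f_u$ linearly independent, so the column spaces differ. ∎

### Proof of Theorem 2

Put $\varphi_{x,u}=\delta_{x,u}/\mathrm{pr}(X=x\mid u)$. Since $Z$ is independent of $U$, the law of $Z$ given $(X,U)=(x,u)$ has $\nu$-density $1+\varphi_{x,u}$. In particular $\|\varphi_{x,u}\|\le2$.

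Let $\rho$ be the law of $U$ in the cell $(x,y)$, and write $f_u(C)=\mathrm{pr}(W\in C\mid u)$. Condition 1 gives
$$q^C_{x,y}=E[\varphi_{x,U}1\{W\in C\}\mid x,y]=\int f_u(C)\,\varphi_{x,u}\,\rho(du).\tag{4}$$
By Lemma 1 and Conditions 4 and 2, $\delta_{x,U}\in R_{x,Y_x}$ almost surely for every $x$. Since $\sum_x\delta_{x,U}=0$, it follows that $\varphi_{x,U}\in J_{x,U}$ almost surely.

Take a second model with the same observed law, and put $\tau=\rho+\rho'$. By (4) and separation,
$$f_u(C)\,\varphi_{x,u}\,\frac{d\rho}{d\tau}=f'_u(C)\,\varphi'_{x,u}\,\frac{d\rho'}{d\tau}\qquad\tau\text{-almost everywhere},\tag{5}$$
simultaneously for all $C$ in a countable generating algebra.

Take $C$ to be the whole space. Condition 5 for both models shows that $\rho$ and $\rho'$ have the same null sets. Equation (5) for general $C$ then gives $f_u=f'_u$ almost everywhere.

The two models give the same law of $W$ in the cell, so $\int f_u\,(1-d\rho'/d\rho)\,d\rho=0$. Condition 4 gives $\rho=\rho'$, and then (5) gives $\varphi=\varphi'$. The law of $(U,Z,W)$ in the cell is
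$$\rho(du)\,(1+\varphi_{x,u}(z))\,\nu(dz)\,f_u(w)\,\lambda(dw),$$
so it is the same in both models. ∎

### Proof of Theorem 3

**Part (a), necessity.** Suppose a strictly positive model satisfies Condition 3 and is $W$-separated. Each $V_{x,y}$ has dimension at most $N$ and contains $N$ independent nonzero spaces $I_u$. Hence $\dim V_{x,y}=N$ and $\dim I_u=1$.

Counting codimensions gives $1\ge d-K(d-N)$, that is, $d\ge d^*$. For $d<d^*$, Theorem 1(b) therefore applies.

**Part (a), sufficiency.** Fix $u$. Let $F$ be the $d\times m^K$ matrix with columns $f_t$, and let $F_x$ consist of its columns in $\mathcal U_{x,u_x}$. We show that, for almost every $F$, the system
$$F_0\gamma_0=\dots=F_{K-1}\gamma_{K-1}\tag{6}$$
has a one-dimensional solution space.

One nonzero solution selects the column $f_u$ in every arm. The property is therefore a maximal-rank condition, and it is invariant under rescaling of columns. It suffices to exhibit one real matrix $F$ that has it.

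Write $d-1=c_0+\dots+c_{K-1}$ with integers that differ by at most one. Let $s_j$ be the sum of the $j$ smallest. Since $d\ge d^*$,
$$s_{K-1}=\lfloor (K-1)(d-1)/K\rfloor\ge N-1.$$
Also $s_{j+1}+1\le2(s_j+1)$ for $j\ge1$. By downward induction, $s_j\ge m^j-1$ for $1\le j\le K-1$.

Give $F$ a group of $c_x$ rows for each $x$. These rows are zero on the columns $t$ with $t_x=u_x$ and have free entries elsewhere. Let the last row be the indicator of the column $u$.

Consider a nonempty set of columns $t\ne u$ of $F_x$. Suppose that, taken together, they differ from $u$ in exactly $j$ coordinates; then $1\le j\le K-1$. There are at most $m^j-1$ such columns, and their free entries meet at least $s_j$ rows. Hall's (1935) theorem states that columns can be matched to distinct rows if every set of columns meets at least as many rows. It therefore supplies a matching along free entries, and the corresponding minor is a nonzero polynomial.

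For almost every choice of the free entries, all $F_x$ thus have rank $N$. A vector in the column space of $F_x$ vanishes on group $x$. A vector common to all $K$ column spaces is therefore a multiple of the last unit vector. This proves the claim about (6).

Apply the claim to every $u$. For almost every $F$, the $f_u$ are linearly independent within each cell, and the $K$ cell spans through $u$ meet only in the line through $f_u$. If $r\ge N$, the matrix $(\mathrm{pr}(x\mid z,t))_{z,\,t\in\mathcal U_{x,y}}$ also has rank $N$ almost everywhere.

Every observed cell matrix then has rank $N$, and the law is $W$-separated. Rank $N$ forces Conditions 2 and 3 in every compatible member of $\mathcal M$. Theorem 1(a) applies.

**Part (b).** The $\delta_{x,t}$ lie in the $(r-1)$-dimensional space of $\nu$-centered functions. Near zero, their only constraint is $\sum_x\delta_{x,t}=0$.

Fix $u$, and consider the $KN$ vectors $\delta_{x,t}$ with $t_x=u_x$. After deleting $\delta_{0,u}$, at most $K-1$ remain from each type. The remaining $KN-1\le r-1$ vectors are thus unconstrained, and they are linearly independent almost everywhere. The only relation among all $KN$ vectors is then $\sum_x\delta_{x,u}=0$.

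Since $d\ge N$, the $f_t$ are linearly independent within each cell almost everywhere. By (4), $R_{x,y}$ is the $N$-dimensional span of the $\delta_{x,t}$ in the cell, and $J_{x,u}$ is the line through $\delta_{x,u}$. Hence the law is $Z$-separated.

By (4) again, $\dim R_{x,y}=N$ forces Conditions 2, 4 and 5 in every compatible member of $\mathcal M_{\rm IV}$. Theorem 2 applies.

**Part (c).** Let $Z\in\{0,\dots,r-1\}$, and put
$$\theta_u=\mathrm{pr}(W=1\mid u),\qquad a_u(z)=\mathrm{pr}(u,X=0\mid z),\qquad b_u(z)=\mathrm{pr}(u,X=1\mid z).$$
Let $\Delta_u$ be the row vector $(a_u(z)-a_u(0))_{z\ge1}$. Independence of $Z$ and $U$ says that the corresponding differences of $b_u$ are $-\Delta_u$. Put $M_u=(1,\theta_u)^T\Delta_u$.

The observed law given $Z$ is equivalent to its value at $z=0$ together with the sums $M_{i0}+M_{i1}$ and $M_{0j}+M_{1j}$. Any compatible model therefore has
$$M'_u=M_u+\sigma_uD,\qquad\sigma_{ij}=(-1)^{i+j},$$
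for some matrix $D$.

Conversely, suppose that each $M'_u$ has the form $(1,\theta'_u)^T\Delta'_u$, with distinct $\theta'_u$ within each cell. The data at $z=0$ then determine $a'_u(0)$ and $b'_u(0)$ through four invertible $2\times2$ systems. The resulting parameters reproduce the observed law. They define a model if all the resulting probabilities lie in $[0,1]$.

*The case $r=2$.* Take $D=(0,t)^T$, so that $\theta'_u=\theta_u+t\sigma_u/\Delta_u$. For almost every model, small $t$ gives a valid model. At $t=0$, the derivative of $\mathrm{pr}'(Y_1=1)$ is
$$-\sum_{i=0}^1\frac{\sigma_{i0}\,a_{i0}(0)/\Delta_{i0}+\sigma_{i1}\,a_{i1}(0)/\Delta_{i1}}{\theta_{i1}-\theta_{i0}},$$
which is nonzero almost everywhere.

*The case $r=3$.* Write $\det(M+D)=\det M+\beta(M,D)+\det D$, where $\beta$ is a nondegenerate bilinear form on $2\times2$ matrices. Both $M_u$ and $M'_u$ are singular, so
$$\sigma_u\,\beta(M_u,D)=-\det D\quad\text{for all }u.$$
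Suppose the four $M_u$ are linearly independent. Let $D_0$ be the unique solution of $\sigma_u\beta(M_u,D_0)=-1$ for all $u$. Then $D=tD_0$ with $t=t^2\det D_0$. Thus $D=0$, or else $\det D_0\ne0$ and $D=D_0/\det D_0$.

If the four observed sums also have rank 2, then each $M'_u$ is nonzero and the $\theta'_u$ are distinct within cells. In that case $D$ determines the model. Both rank assumptions hold in the following example, and hence almost everywhere.

Order the types as $00,01,10,11$, and put $\theta=(.1,.6,.9,.3)$ and $\eta=\theta+\sigma/10=(.2,.5,.8,.4)$.

| | $\mathrm{pr}(W=1\mid u)$ | $80\,\Delta_u$ | $80\,a(0)$ | $80\,b(0)$ | $\mathrm{pr}(Y_1=1)$ |
|---|---|---|---|---|---|
| Model A | $\theta_u$ | $(1,\eta_u)$ | $(13,7,10,10)$ | $(10,10,10,10)$ | $37/80$ |
| Model B | $\eta_u$ | $(1,\theta_u)$ | $(15,5,10,10)$ | $(10,10,10,10)$ | $35/80$ |

At $z=0$, both models give each cell probability $20/80$. Both give $W=1$ the joint probabilities $(5.5,12,10,9)/80$ in the cells $(0,0),(0,1),(1,0),(1,1)$. Their matrices $M_u$ are transposes of each other and differ by $\sigma_u$ times a fixed matrix. So the observed laws agree.

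The four sums have rank 2 because both $\theta$ and $\eta$ take distinct values within each cell. A linear relation among the $M_u$ would have coefficients $(\alpha,\gamma,-\gamma,-\alpha)$ with $2\alpha+3\gamma=0$ and $10\alpha+42\gamma=0$, so it is trivial.

Model B corresponds to $D=D_0/\det D_0$. This solution varies continuously near Model A. It therefore remains strictly positive, with a different $\mathrm{pr}(Y_1=1)$, on an open set. ∎

### Proof of Proposition 1

**Part (a).** Measurable injections between standard Borel spaces are isomorphisms onto their images. We may therefore take $h_x$ and $\psi$ to be identities. Condition 1 holds because $\epsilon$ has a density.

For $v\in L^1(\lambda)$, put
$$\chi_v(t)=\frac{\int e^{it^Tw}\,v(w)\,\lambda(dw)}{E[e^{it^T\epsilon}]}.$$
For fixed $t$, this is continuous and linear in $v$. For $v=p^B_{x,y}$ it equals $E[e^{it^TS}1\{Z\in B\}\mid x,y]$.

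Since $\ell_x^TS=y$ in the cell, every $v\in V_{x,y}$ satisfies $\chi_v(t+\xi\ell_x)=e^{i\xi y}\chi_v(t)$ for all $t$ and all real $\xi$. Hence every $v\in I_u$ satisfies
$$\chi_v\Big(t+\sum_x\xi_x\ell_x\Big)=e^{i\xi^Tu}\chi_v(t),\qquad\xi\in\mathbb R^K.$$
If $\int v_u\,\rho(du)=0$, then $\int e^{i\xi^Tu}\chi_{v_u}(t)\,\rho(du)=0$ for all $\xi$ and $t$. Uniqueness of Fourier transforms gives $\chi_{v_u}(t)=0$ almost everywhere, simultaneously for all rational $t$. By continuity in $t$ and uniqueness again, $v_u=0$ almost everywhere.

Condition 2 is clear in both assignment models. For Condition 3, the premise and continuity in $z$ give
$$E[h(S)\,\mathrm{pr}(X=x\mid z,S)\mid Y_x=y]=0\quad\text{for all }z.$$
In the first model with $x\ne0$, this says that the Gaussian convolution of a finite signed measure vanishes. The measure is therefore zero, and so is $h$. For $x=0$, letting $\|z\|\to\infty$ removes the constant term and reduces to the same case.

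In the second model, differentiation in $z$ gives a Gaussian convolution in $u_1-u_0$. This difference determines $u$ within a cell, so again $h=0$.

**Part (b).** Conditions 1, 2 and 5 are immediate. Within a cell, $W$ is a shift of the unobserved potential outcome plus $\epsilon$. Condition 4 then follows by Fourier transformation.

By (4), elements of $R_{0,u_0}$ have the form $c+\Phi(z_1-u_0)\,b(z_2)$. This form is preserved by $L^1(\nu)$ limits: pass to an almost everywhere convergent subsequence and evaluate at two typical values of $z_1$. Likewise, elements of $R_{1,u_1}$ have the form $c'+a(z_1)\,\Phi(z_2+u_1)$.

For a function of both forms, subtracting its values at two typical $z_1$ shows that $b$ is a multiple of $\Phi(z_2+u_1)$. The function is centered, so it is a multiple of $\delta_{1,u}$.

Now let $v_u=\kappa_u\delta_{1,u}$ integrate to zero over $\mathcal U_{0,y}$. The norm of $\delta_{1,u}$ is bounded below on $[0,1]^2$, so $\kappa$ is $\rho$-integrable. The function
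$$\Phi(z_1-y)\int\kappa_u\,\Phi(z_2+u_1)\,\rho(du)$$
is then constant in $z$. Varying $z_1$ shows that the integral vanishes for all $z_2$. Differentiation and Gaussian deconvolution give $\kappa=0$ almost everywhere. The cells of arm 1 are symmetric. ∎

## References

Balke, A.; and Pearl, J. 1997. Bounds on Treatment Effects From Studies With Imperfect Compliance. *Journal of the American Statistical Association* 92(439): 1171–1176.

Carneiro, P.; Hansen, K. T.; and Heckman, J. J. 2003. Estimating Distributions of Treatment Effects with an Application to the Returns to Schooling and Measurement of the Effects of Uncertainty on College Choice. *International Economic Review* 44(2): 361–422.

Deaner, B. 2023. Controlling for Latent Confounding with Triple Proxies. arXiv:2204.13815.

Ge, R.; and Zou, J. 2015. Intersecting Faces: Non-negative Matrix Factorization With New Guarantees. arXiv:1507.02189.

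Hall, P. 1935. On Representatives of Subsets. *Journal of the London Mathematical Society* 10: 26–30.

Hashimoto, N.; Kawakami, Y.; and Tian, J. 2026. Bounds and Identification of Joint Probabilities of Potential Outcomes and Observed Variables under Monotonicity Assumptions. arXiv:2602.18762.

Hu, Y.; and Schennach, S. M. 2008. Instrumental Variable Treatment of Nonclassical Measurement Error Models. *Econometrica* 76(1): 195–216.

Kawakami, Y. 2021. Instrumental Variable-based Identification for Causal Effects using Covariate Information. *Proceedings of the AAAI Conference on Artificial Intelligence* 35(13).

Kawakami, Y.; Shingaki, R.; and Kuroki, M. 2023. Identification and Estimation of the Probabilities of Potential Outcome Types Using Covariate Information in Studies with Non-compliance. *Proceedings of the AAAI Conference on Artificial Intelligence* 37(10).

Kawakami, Y.; and Tian, J. 2026. Identification and Bounding of Joint Expectation over Potential Outcomes. arXiv:2611.07536.

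Kuroki, M.; and Pearl, J. 2014. Measurement Bias and Effect Restoration in Causal Inference. *Biometrika* 101(2): 423–437.

Miao, W.; Geng, Z.; and Tchetgen Tchetgen, E. J. 2018. Identifying Causal Effects With Proxy Variables of an Unmeasured Confounder. *Biometrika* 105(4): 987–993.

Shin, M. 2026. Distributional Treatment Effect with Latent Rank Invariance. arXiv:2403.18503, version of September 2026.

Shingaki, R.; and Kuroki, M. 2021. Identification and Estimation of Joint Probabilities of Potential Outcomes in Observational Studies with Covariate Information. *Advances in Neural Information Processing Systems* 34.

Shingaki, R.; and Kuroki, M. 2023. Probabilities of Potential Outcome Types in Experimental Studies: Identification and Estimation Based on Proxy Covariate Information. *Proceedings of the AAAI Conference on Artificial Intelligence* 37(10).

Tian, J.; and Pearl, J. 2000. Probabilities of Causation: Bounds and Identification. *Annals of Mathematics and Artificial Intelligence* 28(1): 287–313.

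Wu, P.; and Mao, X. 2025. The Promises of Multiple Experiments: Identifying Joint Distribution of Potential Outcomes. arXiv:2504.20470.
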